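\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\calR}{\mathcal R}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trace}{tr}

\title{When is there an approximate representer theorem?\\ Hilbert spaces and tensor kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The representer theorem writes the solution of a regularization problem in a Hilbert space as a linear combination of vectors, each attached to one input. We determine all separable Banach spaces in which a representation of this kind survives approximately. We allow the representers to be arbitrary continuous functions of at most $k$ inputs each, and we allow the solution to be suboptimal by any constant factor. We prove that such representers exist if and only if the norm of the input space is determined, up to equivalence, by finitely many multilinear forms of degree at most $k+1$. For $k=1$, this means that the space is isomorphic to a Hilbert space. The same condition characterizes the spaces in which the optimal value can be estimated, by a semialgebraic procedure, from kernels with $k+1$ arguments. The criterion applies to convex and nonconvex regularizers and to multi-task learning. In particular, $\ell_p$ and Schatten-$p$ regularization admit such a theorem exactly when $p/(p-1)$ is an even integer not exceeding $k+1$. The proof shows that the behavior of continuous representers near linearly dependent inputs is necessarily polynomial.
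\end{abstract}

\section{Introduction}

Kernel methods rest on two facts. The first is the {\em representer theorem}: the vector learned from $m$ examples is a linear combination of $m$ vectors, each determined by a single input \citep{KW,SHS}. The second is the {\em kernel trick}: the problem can be solved from numbers which are each determined by a pair of inputs. \citet{AMP} asked when there is a representer theorem. For differentiable regularizers on a Hilbert space, they proved that solutions can always be found in the span of the inputs exactly when the regularizer is a nondecreasing function of the norm. They obtained a parallel result for the matrix regularizers of multi-task learning. Later work weakened the regularity assumptions and unified the two cases \citep{DS,Yu,AD}.

These characterizations prescribe the representers in advance and ask for an exact minimizer. A regularizer which fails their test might still have different representers, perhaps nonlinear in the inputs or involving several inputs at once. It might also have good approximate solutions in their span, which would suffice for most statistical purposes. In this paper we determine when either possibility occurs.

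\bigskip

Our inputs $x_1,\dots,x_m$ lie in a real Banach space $X$, and the vector to be learned lies in its dual $X^*$. Given an error function $\mathcal E$, a regularizer $\Omega$, outputs $y\in\R^m$ and $\gamma>0$, the regularization problem is
\begin{equation}\label{eq:reg}
\inf\bigl\{\mathcal E\bigl((\lb w,x_i\rb)_{i=1}^m,y\bigr)+\gamma\,\Omega(w): w\in X^*\bigr\}.
\end{equation}
Its basic limiting case is minimal norm interpolation,
\begin{equation}\label{eq:int}
\mu(x,y)=\min\{\|w\|: w\in X^*,\ \lb w,x_i\rb=y_i,\ i=1,\dots,m\}.
\end{equation}

There are many representer theorems for these problems \citep{MP,ZXZ,Schlegel1,Schlegel2,Unser,WX}. In their general form, they place a {\em dual} element of the solution in, or near, the span of the inputs. The solution itself is then a nonlinear function of all inputs jointly. Sparse representer theorems \citep{Boyer} do give linear combinations, but of atoms which depend on the outputs. Neither type identifies a finite dimensional space in which to search.

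One construction does so beyond Hilbert spaces. If $q$ is an even integer, the solutions for the norm of $\ell_{q/(q-1)}$ are spanned by the coordinatewise products $x_{i_1}\cdots x_{i_{q-1}}$. Their coefficients can be computed from a {\em tensor kernel} with $q$ arguments \citep{SS,SRS}. This looks like an algebraic coincidence, and one might expect an approximate version of it at nearby exponents.

\bigskip

Our main result shows that there is none, and that {\em tensor kernels account for all approximate representer theorems of finite order}. We say that a representer has order $k$ if it is a continuous function of at most $k$ of the inputs. Suppose that the span of finitely many such representers always contains an interpolant whose norm is within a constant factor of the minimum. Then we prove that there are bounded multilinear forms $K_1,\dots,K_r$, of degrees $d_j\le k+1$, such that
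\begin{equation}\label{eq:equiv}
\|u\|\quad\text{is equivalent to}\quad \max_j |K_j(u,\dots,u)|^{1/d_j}\qquad\text{on } X.
\end{equation}
The converse also holds, with the same $k$. For necessity, the hypothesis is needed only for $2k+1$ examples, and the factor and the number of representers can be arbitrarily large. When $k=1$, we conclude that $X$ is isomorphic to a Hilbert space.

Our second result treats the kernel trick in the same spirit. A semialgebraic procedure can estimate $\mu(x,y)$ within a constant factor from continuous kernels with $k+1$ arguments if and only if \eqref{eq:equiv} holds. Hence the two facts underlying kernel methods hold in exactly the same spaces.

Spaces satisfying \eqref{eq:equiv} for some $k$ are known in Banach space theory as those with a {\em separating polynomial} \citep{Kurzweil,FPWZ,Deville,GJ}. There, the polynomial is usually obtained from the Taylor expansion of a highly differentiable function. We have no derivatives to begin with. Instead, we let the inputs approach a linear dependence which is too long for any single representer to detect. We prove that every determinant formed from the representers then has a polynomial leading term, or vanishes. Three earlier ideas enter the argument. Derivatives along lines are used as in the work of \citet{Timorin} on smooth maps which take lines into hyperplanes. Velocity averaging \citep{GLPS} supplies the missing smoothness. The degree is controlled by an algebraic independence argument in the manner of \citet{ESS}.

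Section \ref{sec:reduction} reduces general regularizers to norms. Section \ref{sec:main} contains the two characterizations, and Section \ref{sec:circuit} proves the proposition on which they depend. Section \ref{sec:matrix} covers matrix problems and examples.

\subsection{Notation}

Throughout, $X$ is a separable real Banach space and $k\ge1$. We write $\N_m=\{1,\dots,m\}$ and $x_I=(x_i:i\in I)$. A function on $X^m$ has {\em order $k$} if it depends only on $x_I$ for some $I$ with $|I|\le k$. The algebra generated by the continuous real functions of order $k$ is denoted by $\calR_k$. Its elements are finite sums of finite products of such functions.

Polynomials on a Banach space are understood to be continuous. The algebra generated by the polynomials of degree at most $D$ on $X$ is denoted by $\calA_D$.

A {\em Nash function} is a real analytic function which is algebraic over the polynomials. We use these functions only locally, and need the following facts \citep{BCR}. They are closed under composition, differentiation and the implicit function theorem. On a connected domain, the zeros of a nonzero Nash function lie in an algebraic hypersurface, and any $n+1$ Nash functions of $n$ variables are algebraically dependent.

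A set is {\em residual} if its complement is meager. The Kuratowski--Ulam theorem states that a Borel subset of a product of two Polish spaces is residual if and only if residually many of its sections, in either direction, are residual \citep[Theorem 8.41]{Kechris}.

\section{From Regularization to Interpolation}\label{sec:reduction}

We first show that the natural notions of an approximate solution agree.

\begin{definition}
A finite dimensional subspace $F\subseteq X^*$ is {\em $C$-sufficient} for $x\in X^m$ if for every $w\in X^*$ there is $w'\in F$ such that $\|w'\|\le C\|w\|$ and
\begin{equation}\label{eq:same}
\lb w',x_i\rb=\lb w,x_i\rb\qquad\forall i\in\N_m.
\end{equation}
\end{definition}

Thus, for any error function, restricting \eqref{eq:reg} to $F$ lets us keep the same error at the price of a factor $C$ in the norm.

\begin{lemma}\label{lem:suff}
For $C\ge1$, the following statements are equivalent.
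\begin{enumerate}
\item[(a)] $F$ is $C$-sufficient for $x$.
\item[(b)] $\|u\|\le C\max\{\lb w,u\rb: w\in F,\|w\|\le1\}$ for every $u\in\Span\{x_i:i\in\N_m\}$.
\item[(c)] For all $y\in\R^m$ and $\gamma>0$, the minimum of $\sum_i(\lb w,x_i\rb-y_i)^2+\gamma\|w\|^2$ over $F$ is at most $C^2$ times its infimum over $X^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Applying (a) to a norming functional of $u$ gives (b). Assume (b), and restrict the ball of radius $C$ in $F$ to $E=\Span\{x_i:i\in\N_m\}$. The result is a compact convex set whose support function dominates the norm of $E$. It therefore contains the unit ball of $E^*$, which gives (a).

Clearly (a) implies (c). Conversely, given $w$, apply (c) to $y_i=\lb w,x_i\rb$. The minimizer over $F$ has norm at most $C\|w\|$ and error at most $\gamma C^2\|w\|^2$. A limit point as $\gamma\to0$ is the required $w'$.
\end{proof}

Call a regularizer {\em controlled} if it has bounded sublevel sets and is bounded above on bounded sets. It need not be convex, homogeneous or continuous.

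\begin{lemma}\label{lem:omega}
Let $\Omega:X^*\to\R$ be controlled, and consider any collection of pairs $(x,F)$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] There is one constant $C$ for which every $F$ is $C$-sufficient for its $x$.
\item[(b)] There is one nondecreasing $h:\R\to\R$ such that, for every pair and every $w\in X^*$, some $w'\in F$ satisfies \eqref{eq:same} and $\Omega(w')\le h(\Omega(w))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega(r)=\sup\{\Omega(w):\|w\|\le r\}$ and $R(s)=\sup\{\|w\|:\Omega(w)\le s\}$, with $R(s)=0$ if the set is empty. Under (a), take $h(s)=\omega(CR(s))$. Under (b), take $C=R(h(\omega(1)))$ and rescale $w$ to have norm one.
\end{proof}

The case $h(s)=s$ is an exact representer theorem. Hence the necessary conditions below apply to exact and approximate representer theorems for every controlled regularizer.

\section{Representer Theorems of Finite Order}\label{sec:main}

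\subsection{Characterization of the Spaces}

\begin{definition}\label{def:rep}
The space $X$ admits a {\em representer theorem of order $k$} for $m$ inputs, with factor $C$, if there are finitely many norm-to-weak$^*$ continuous maps $\Phi_1,\dots,\Phi_N:X^m\to X^*$ of order $k$ such that
$$F(x)=\Span\{\Phi_l(x):l\in\N_N\}$$
is $C$-sufficient for every linearly independent $x\in X^m$.
\end{definition}

No restriction is placed on how the coefficients of a solution depend on the data.

\begin{definition}
A {\em separating family of degree $D$} on $X$ consists of finitely many symmetric multilinear forms $K_j$, of degrees $1\le d_j\le D$ and norms at most one, such that for some $c\in(0,1]$
\begin{equation}\label{eq:sep}
\max_j|K_j(u,\dots,u)|\ge c\qquad\text{whenever }\|u\|=1.
\end{equation}
\end{definition}

By homogeneity, \eqref{eq:sep} is the same condition as \eqref{eq:equiv}.

\begin{theorem}\label{thm:main}
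The following statements are equivalent.
\begin{enumerate}
\item[(a)] $X$ admits a representer theorem of order $k$ for every $m$, with a factor independent of $m$.
\item[(b)] $X$ admits a representer theorem of order $k$ for some $m\ge2k+1$, with some factor.
\item[(c)] $X$ has a separating family of degree $k+1$.
\end{enumerate}
When they hold, the representers may be taken to be $K_j(x_{i_1},\dots,x_{i_{d_j-1}},\cdot\,)$.
\end{theorem}

The substance of the theorem is that (b) implies (c). Call $p\in X^m$ a {\em circuit} if its entries are linearly dependent but any $m-1$ of them are independent. Then $p_m=\sum_{i<m}\lambda_ip_i$ with unique nonzero coefficients. The coordinates $(p_1,\dots,p_{m-1},\lambda)$ identify the circuits with an open subset of $X^{m-1}\times\R^{m-1}$. Since any index can play the role of $m$, the map $p\mapsto p_I$ is open for every proper subset $I$ of $\N_m$. We put
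$$\Lambda t=t_m-\sum_{i<m}\lambda_it_i,\qquad t\in X^m.$$
However small $\delta>0$ is, the span of the inputs $p+\delta t$ contains $\Lambda t$. The representers must therefore norm an arbitrary vector which enters the data only as a small perturbation. The next proposition limits their response to such perturbations. It is proved in Section \ref{sec:circuit}.

\begin{proposition}\label{prop:lead}
Let $\dim X=\infty$ and $m\ge2k+1$. Consider finitely many continuous functions $f:X^m\times X^\rho\to\R$, where $\rho\ge0$ may depend on $f$. Assume that each $f(x,v)$ is multilinear in $v$ and that $f(\cdot,v)\in\calR_k$ for every $v$. Then there are a circuit $p$, in any prescribed nonempty open set of circuits, and a dense subspace $X_0\subseteq X$ such that each $f$ has one of the following properties.
\begin{enumerate}
\item[(i)] For every $t\in X_0^m$ and $v\in X_0^\rho$, we have $f(p+\delta t,v)=0$ for all sufficiently small $\delta>0$.
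\item[(ii)] There are an integer $\nu\ge0$ and a nonzero polynomial $Q$ on $X\times X^\rho$, homogeneous of degree $\nu$ in its first variable, such that
$$\lim_{\delta\to0^+}\delta^{-\nu}f(p+\delta t,v)=Q(\Lambda t,v)\qquad\forall t\in X_0^m,\ v\in X_0^\rho.$$
\end{enumerate}
\end{proposition}

The integer $\nu$ may be large. However, the polynomials which arise in this way are built from polynomials of small degree.

\begin{lemma}\label{lem:degree}
Let $1\le j<m$, $g\in\calR_j$, and let $p$ be a circuit. Suppose that $Q$ is a polynomial on $X$ and that $\delta^{-\nu}g(p+\delta t)\to Q(\Lambda t)$ as $\delta\to0^+$ for all $t\in X_0^m$, where $X_0$ is a dense subspace. Then $Q\in\calA_j$.
\end{lemma}

\begin{proof}
Take vectors $t_{a,i}$, for $a\in\N_{j+1}$ and $i\in\N_L$. For $\iota\in\N_L^{j+1}$, put $s_\iota=\sum_a t_{a,\iota_a}$. We regard the $L^{j+1}$ numbers $Q(s_\iota)$ as functions of these vectors.

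First, these functions are algebraically dependent when $L$ is large. By continuity, it suffices to consider vectors in $X_0$. For each $\iota$, perturb the input $p_a$, $a\in\N_{j+1}$, by $\delta$ times a fixed multiple of $t_{a,\iota_a}$, chosen so that $\Lambda t=s_\iota$. Suppose that $g$ is a polynomial in $r$ functions of order $j$. Then the resulting array of values of $\delta^{-\nu}g$ is a fixed polynomial function of at most $rL^j+1$ numbers. If this count is less than $L^{j+1}$, the array lies in a fixed algebraic hypersurface, and so does its limit.

Next, write $Q=G(P^1,\dots,P^s)$, where $G$ is a polynomial and the $P^l$ are distinct members of the generating set of Lemma \ref{lem:indep} in the appendix. Suppose that $G$ involves a generator, say $P^1$, of degree greater than $j$. Expand each $P^l(s_\iota)$ into its multihomogeneous components in the $t_{a,i}$. By Lemma \ref{lem:indep}, these components can be treated as independent variables. For each $\iota$, some component of $P^1(s_\iota)$ involves all of its $j+1$ vectors. This variable occurs in $Q(s_\iota)$ and in no other $Q(s_{\iota'})$. The Jacobian of the array therefore has full rank generically, and its entries are algebraically independent. This is a contradiction.
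\end{proof}

\begin{lemma}\label{lem:bounded}
Suppose that $Q_1,\dots,Q_r\in\calA_D$ and that the preimage of some open subset of $\R^r$ under $(Q_1,\dots,Q_r)$ is nonempty and bounded. Then $X$ has a separating family of degree $D$.
\end{lemma}

\begin{proof}
Let $e_0$ belong to the preimage. Express the $Q_i$ through finitely many polynomials $P$ of degree at most $D$, and collect the homogeneous components of the polynomials $u\mapsto P(e_0+u)-P(e_0)$. If all these components are sufficiently small at $u$, then $e_0+u$ belongs to the preimage. Hence they cannot all be small on a sphere of large radius. Their normalized multilinear forms satisfy \eqref{eq:sep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (c), and let $F(x)$ be spanned by the functionals in the statement. If $u$ is a unit vector in the span of the inputs, each $K_j(u,\dots,u,\cdot)$ belongs to $F(x)$ and has norm at most one. One of them has absolute value at least $c$ at $u$. Lemma \ref{lem:suff} gives (a) with factor $1/c$. That (a) implies (b) is trivial.

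Assume (b), with factor $C$. In finite dimensions, linear forms give (c), so let $\dim X=\infty$. For $S\subseteq\N_N$ and $v\in X^{|S|}$, define
$$f_S(x,v)=\det\bigl(\lb\Phi_l(x),v_j\rb\bigr)_{l\in S,\ j\in\N_{|S|}},\qquad f_\emptyset=1.$$
These functions are jointly continuous, by the uniform boundedness principle. Apply Proposition \ref{prop:lead} to all of them. Choose $S$ maximal under inclusion such that $f_S$ has property (ii), with exponent $\nu$ and limit $Q$. Such a set exists because $f_\emptyset$ has this property. Fix $v\in X_0^{|S|}$ for which $Q_0(e)=Q(e,v)$ is not identically zero. Let $v^j(e)$ be $v$ with its $j$-th entry replaced by $e$, and put $Q_j(e)=Q(e,v^j(e))$.

Let $e\in X_0$ lie outside the span of $p$ and satisfy $Q_0(e)\ne0$. The inputs
\begin{equation}\label{eq:xdelta}
x^\delta=(p_1,\dots,p_{m-1},p_m+\delta e)
\end{equation}
are independent, and their span contains $e$. For small $\delta>0$, define
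$$z_\delta=\sum_j\frac{f_S(x^\delta,v^j(e))}{f_S(x^\delta,v)}\,v_j .$$
By Cramer's rule, $\Phi_l(x^\delta)$ annihilates $e-z_\delta$ for $l\in S$. For $l\notin S$,
$$f_S(x^\delta,v)\,\lb\Phi_l(x^\delta),e-z_\delta\rb=\pm f_{S\cup\{l\}}(x^\delta,(v,e)),$$
and the right hand side vanishes for small $\delta$ by the maximality of $S$. Thus $F(x^\delta)$ does not distinguish $e$ from $z_\delta$. Lemma \ref{lem:suff} gives $\|e\|\le C\|z_\delta\|$. Letting $\delta\to0$, we obtain
\begin{equation}\label{eq:key}
|Q_0(e)|\,\|e\|\le C\sum_{j\ge1}|Q_j(e)|\,\|v_j\|.
\end{equation}
By continuity, this holds for every $e\in X$.

Lemma \ref{lem:degree} shows that $Q_0\in\calA_k$. For $j\ge1$, consider $g_j(x)=f_S(x,v^j(\Lambda x))$, where $\Lambda$ has the fixed coefficients of $p$. This function belongs to $\calR_{k+1}$, since each $\lb\Phi_l(x),x_i\rb$ has order $k+1$. As $\Lambda p=0$, we have
$$\delta^{-\nu-1}g_j(p+\delta t)\to Q_j(\Lambda t)\qquad\forall t\in X_0^m.$$
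Since $m\ge k+2$, Lemma \ref{lem:degree} gives $Q_j\in\calA_{k+1}$.

Finally, take $\varepsilon>0$ small and $M$ large. The set on which $|Q_0|>\varepsilon$ and $|Q_j|<M$ for all $j\ge1$ is nonempty, and it is bounded by \eqref{eq:key}. Lemma \ref{lem:bounded} yields (c).
\end{proof}

In the classical situation, each representer is attached to a single input.

\begin{corollary}\label{cor:hilbert}
The space $X$ admits a representer theorem of order one for three inputs, with some factor, if and only if it is isomorphic to a Hilbert space.
\end{corollary}

\begin{proof}
An equivalent inner product gives a separating family of degree two. Conversely, suppose that $X$ is infinite dimensional and has such a family. Let $X_1$ be the common kernel of its linear forms, and collect its quadratic forms into a map $q:X_1\to\R^r$. Then $|q(u)|\ge c\|u\|^2$. For each closed subspace $Y\subseteq X_1$ of finite codimension, let $S_Y$ be the closure of the image of its unit sphere under $q$. These compact sets form a directed family, so their intersection $S$ is nonempty.

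Suppose that $0=\sum_{i=1}^s\alpha_ia_i$ is a convex combination of points of $S$. Choose unit vectors $u_i\in X_1$ successively, with $|q(u_i)-a_i|<\varepsilon$. By passing each time to a smaller subspace of finite codimension, we can make them mutually orthogonal for all the quadratic forms. Mazur's construction lets us also make them a basic sequence with constant at most two. Then $u=\sum_i\sqrt{\alpha_i}u_i$ satisfies $|q(u)|<\varepsilon$ and $\|u\|\ge\max_i\sqrt{\alpha_i}/4$. This is impossible for small $\varepsilon$.

Hence some linear functional on $\R^r$ exceeds one on $S$ and, by compactness, on some $S_Y$. Its composition with $q$ defines an equivalent inner product on $Y$. Since $Y$ has finite codimension, the result follows.
\end{proof}

\begin{remark}
The proof of necessity uses the representers only near one circuit, which can be chosen in any open set of circuits. It therefore suffices that each representer be continuous on a dense open set of its own arguments. Indeed, multiplying by cutoff functions of those arguments reduces this case to the continuous one.
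\end{remark}

\begin{remark}
A bound on the number of representers cannot replace the bound on their order. In a weak Hilbert space, any $m$ inputs are fixed by an operator $T$ of rank $O(m)$ and norm $O(1)$ \citep{JP}. The range of $T^*$ is then $O(1)$-sufficient, although the space need not be isomorphic to a Hilbert space.
\end{remark}

\subsection{The Kernel Trick}

One might try to dispense with representers and compute directly from kernel values. We show that even estimating the optimal value leads to the same spaces.

\begin{definition}
The space $X$ admits a {\em kernel method of order $D$} for $m$ inputs, with factor $C$, if there are a continuous map $\kappa:X^m\to\R^N$, each coordinate of which has order $D$, and a semialgebraic function $\Psi:\R^N\times\R^m\to\R$ such that
$$\mu(x,y)\le\Psi(\kappa(x),y)\le C\mu(x,y)$$
for all linearly independent $x\in X^m$ and all $y\in\R^m$.
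\end{definition}

Semialgebraic functions include everything computed by a bounded number of arithmetic operations and comparisons. They also include the optimal values of semidefinite and polynomial programs. Any continuous function of an individual kernel value can be absorbed into $\kappa$.

\begin{theorem}\label{thm:kernel}
The statements of Theorem \ref{thm:main} are also equivalent to each of the following.
\begin{enumerate}
\item[(d)] $X$ admits a kernel method of order $k+1$ for every $m$, with a factor independent of $m$.
\item[(e)] $X$ admits a kernel method of order $k+1$ for some $m\ge2k+3$, with some factor.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (c). The set $B=\{u:\max_j|K_j(u,\dots,u)|\le1\}$ lies between the balls of radii $1$ and $1/c$. By duality,
$$\sup\Bigl\{\sum_i\alpha_iy_i:\sum_i\alpha_ix_i\in B\Bigr\}$$
lies between $\mu(x,y)$ and $\mu(x,y)/c$. By the Tarski--Seidenberg theorem, it is a semialgebraic function of $y$ and the numbers $K_j(x_{i_1},\dots,x_{i_{d_j}})$, where we assign the value zero to unbounded programs. This proves (d), which implies (e).

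Assume (e) and $\dim X=\infty$. Whether $\Psi(\kappa,(0,\dots,0,\delta))\ge1$ is determined by the signs of finitely many polynomials $R_i(\kappa,\delta)=\sum_j\delta^jR_{ij}(\kappa)$. Apply Proposition \ref{prop:lead}, with $k+1$ in place of $k$ and $\rho=0$, to the functions $R_{ij}\circ\kappa$. Denote the exponents and limits of those with property (ii) by $\nu_{ij}$ and $Q_{ij}$.

For $e\in X_0$, define $x^\delta$ by \eqref{eq:xdelta}. If all terms of $R_i$ have property (i), then $R_i(\kappa(x^\delta),\delta)=0$ for small $\delta$. Otherwise, let $n_i=\min_j(j+\nu_{ij})$. Then
$$\delta^{-n_i}R_i(\kappa(x^\delta),\delta)\to Q_i(e):=\sum_{j:\,j+\nu_{ij}=n_i}Q_{ij}(e).$$
The summands have distinct degrees, so $Q_i\ne0$. Moreover, $Q_i\in\calA_{k+1}$ by Lemma \ref{lem:degree}.

Let $G$ be the span of $p$. For $e\notin G$ and $y=(0,\dots,0,\delta)$, the interpolation constraints say that $w$ vanishes on $G$ and $\lb w,e\rb=1$. Hence $\mu(x^\delta,y)=1/\dist(e,G)$. Choose $e_0\in X_0$ with $0<\dist(e_0,G)<1$ at which no $Q_i$ vanishes. For this vector, $\Psi\ge1$. If the $Q_i$ have the same signs at $e\in X_0\setminus G$ as at $e_0$, then $\Psi\ge1$ also for $e$ when $\delta$ is small. Therefore $\dist(e,G)\le C$.

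By density, this bound holds on the whole open set defined by these signs. Bounding, in addition, the coordinates of a continuous linear projection onto $G$ gives a nonempty bounded set. Lemma \ref{lem:bounded} now yields (c).
\end{proof}

\section{Functions of Finite Order near a Circuit}\label{sec:circuit}

We turn to the proof of Proposition \ref{prop:lead}. The plan is to write an element of $\calR_k$ as a Nash function of the inputs and of as few continuous functions of order $k$ as possible. We then show that these functions satisfy no algebraic relation on the set of circuits. Consequently, all the vanishing along that set comes from the Nash function, which has a Taylor expansion.

\subsection{Free Maps}

Call a continuous map $\varphi$, from an open subset of a Euclidean space to $\R^r$, {\em free} if there is no nonzero polynomial $R$ for which $R(z,\varphi(z))$ vanishes on a nonempty open set.

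If $\varphi$ is not free, choose such an $R$ of least degree. It involves some coordinate of $\varphi$. For any coordinate which it involves, the corresponding partial derivative of $R$ is nonzero at some point of the graph over that open set. Near this point, the coordinate is a Nash function of the other variables occurring in $R$. We refer to this as {\em solving} for the coordinate.

\begin{lemma}\label{lem:collinear}
Let $U\subseteq\R^d$, $d\ge2$, and $T$ be open subsets of Euclidean spaces, and let $\varphi:U\times T\to\R^r$ be continuous. Suppose that
$$(z_1,\dots,z_L,\tau)\mapsto(\varphi(z_l,\tau))_{l\in\N_L}$$
is free for every $L$. Then, for every $L$, so is the map
$$(q,v,s_1,\dots,s_L,\tau)\mapsto(\varphi(q+s_lv,\tau))_{l\in\N_L}$$
on the open set where it is defined.
\end{lemma}

\begin{proof}
Suppose that the second map satisfies a nonzero polynomial relation on an open box, with $s_l$ ranging over an interval $J_l$. After shrinking the box, $v\ne0$ and the relation remains nonzero for each fixed $(q,v,\tau)$. It vanishes on the product of the curves
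$$\{(s,\varphi(q+sv,\tau)):s\in J_l\},\qquad l\in\N_L.$$
Hence one of these curves lies in an algebraic hypersurface. For fixed $l$ and $D$, lying in a hypersurface of degree at most $D$ is a closed condition on $(q,v,\tau)$, as one sees by normalizing the coefficients. By Baire's theorem, the same $l$ and $D$ work on a smaller box.

Choose linear coordinates $z=(t,y)$ such that $t$ is not constant on these lines. Fix the $t$-coordinates of $q$ and $v$, and vary the others. This gives an open family of segments over one interval of values of $t$. For fixed $\tau$, let $u(z)$ list the monomials of degree at most $D$ in $(t,\varphi(z,\tau))$. Its coordinates are linearly dependent on each segment. Lemma \ref{lem:lines} in the appendix gives, on a nonempty open set, a relation
$$\sum_\alpha R_\alpha\Bigl(\frac{y-y_0}{t-t_0}\Bigr)u_\alpha(z)=0$$
with polynomials $R_\alpha$ which are not all zero. Since $t$ and $(y-y_0)/(t-t_0)$ are independent coordinates, clearing denominators gives a nonzero polynomial relation between $z$ and $\varphi(z,\tau)$.

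A second application of Baire's theorem gives one ball in $U$ and one bound $D'$ on the degree which work for an open set of $\tau$. Let $L'$ be the number of monomials of degree at most $D'$ in $(z,\varphi)$. The determinant of these monomials, evaluated at any $L'$ points of the graph over the ball, vanishes. This determinant is a nonzero polynomial, contrary to the hypothesis.
\end{proof}

\subsection{Leading Terms}

Let $H$ be a finite dimensional subspace and $p$ a circuit. We say that $g$ is {\em regular at $p$ along $H$} in either of two cases. In the first, $g(p+t)=0$ for all small $t\in H^m$, and the {\em multiplicity} is $\infty$. In the second,
\begin{equation}\label{eq:regular}
g(p+t)=Q(\Lambda t)+o(\|t\|^\nu),\qquad t\in H^m,\ t\to0,
\end{equation}
for a nonzero homogeneous polynomial $Q$ of degree $\nu$ on $H$, and the multiplicity is $\nu$.

\begin{lemma}\label{lem:finite}
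Let $Z$ be finite dimensional, let $H\subset Z$ have codimension $m-1\ge2k$, and let $g\in\calR_k$ on $Z^m$. Among the circuits in $Z^m$ whose span is complementary to $H$, there is a dense open set at which $g$ is regular along $H$.
\end{lemma}

\begin{proof}
Let $O$ be any nonempty open set of such circuits. We find a nonempty open subset of $O$ consisting of regular points.

\medskip\noindent{\em Step 1: a minimal presentation.}
A {\em presentation} consists of a point $p\in O$, continuous maps $\theta_I$ into $\R^{r_I}$ defined near $p_I$, for $1\le|I|\le k$, and a Nash function $G$, such that
$$g(x)=G(x,\theta(x)),\qquad\theta(x)=(\theta_I(x_I))_I,$$
for all $x\in Z^m$ near $p$. Presentations exist because $g\in\calR_k$. Put $r_j=\sum_{|I|=j}r_I$, and choose a presentation for which $(r_k,\dots,r_1)$ is lexicographically least. It is also a presentation at every point of a neighborhood $O_1$ of $p$ in $O$. Choose balls $U_i$ about $p_i$ so that $\prod_{i\in I}U_i$ lies in the projection of $O_1$ whenever $|I|\le k$.

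\medskip\noindent{\em Step 2: freeness on grids.}
Fix $I$. A {\em grid} consists of a finite list of points in $U_i$ for each $i\in I$. Its {\em nodes} are obtained by taking one point from each list. We claim that, for any lengths of the lists, the map sending a grid to the values of $\theta_I$ at its nodes is free.

Otherwise, solve for one coordinate of $\theta_I$ at one node. Freeze all the grid points except those of this node, which we call $x_I$. The value of $\theta_I$ at any other node becomes a continuous function of $x_J$ for some $J\subsetneq I$. Thus, near some point of $\prod_{i\in I}U_i$, one coordinate of $\theta_I$ is a Nash function of $x_I$, the remaining coordinates, and finitely many continuous functions of smaller order. Substitution gives a presentation at a point of $O_1$ in which $r_{|I|}$ is smaller and $r_j$ is unchanged for $j>|I|$. This contradicts minimality.

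Now apply Lemma \ref{lem:collinear} to each list in turn, with $\tau$ parametrizing the other lists. It follows that the map remains free on {\em collinear grids}, whose lists are parametrized as $(q_i+s_{il}v_i)_l$.

\medskip\noindent{\em Step 3: freeness on circuits.}
We claim that $\theta$ is free on $O_2=O_1\cap\prod_{i\in\N_m}U_i$, in the coordinates $(x_1,\dots,x_{m-1},\lambda)$. Otherwise, take a relation of least degree. Choose $I$ maximal under inclusion such that a coordinate $\eta$ of $\theta_I$ occurs in it, and solve for $\eta$. On the circuits near some $q\in O_2$, the coordinate $\eta$ is then a Nash function of the circuit, the other coordinates of $\theta_I$, and the $\theta_J$ with $J\not\supseteq I$.

The span of $q$ has dimension $m-1\ge2|I|$. Choose $v_i$, $i\in I$, in this span so that the $2|I|$ vectors $q_i,v_i$ are independent. For $(q_i',v_i')_{i\in I}$ near $(q_i,v_i)_{i\in I}$, let $A$ be the linear map which sends $q_i$ to $q_i'$ and $v_i$ to $v_i'$, and is the identity on a fixed complement of their span. For small $s_i$, the vectors
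$$x_i=q_i'+s_iv_i'\quad(i\in I),\qquad x_i=Aq_i\quad(i\notin I)$$
lie in the image under $A$ of the span of $q$. They therefore form a circuit near $q$, whose coordinates are rational in $(q',v',s)$.

Apply this construction at each node of a collinear grid with $L$ points in each list. For $J\not\supseteq I$, the value of $\theta_J$ depends on at most $|I|-1$ of the indices of the node. Put $r=\sum_Jr_J$. The $L^{|I|}$ values of $\eta$ are then Nash functions of the grid parameters, the other coordinates of $\theta_I$ at the nodes, and at most $rL^{|I|-1}$ further numbers. If $L>r$, the grid parameters and the values of $\theta_I$ must satisfy a nonzero polynomial relation. This holds on an open set of collinear grids and contradicts Step 2.

\medskip\noindent{\em Step 4: Taylor expansion.}
For $x\in Z^m$ near $p$, there are unique coefficients $\lambda_i$ such that $e=x_m-\sum_{i<m}\lambda_ix_i$ belongs to $H$. Put $\sigma=(x_1,\dots,x_{m-1},\lambda)$. Then $(\sigma,e)$ is a system of rational coordinates, in which the circuits are given by $e=0$.

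If $G$ vanishes identically, then $g$ vanishes near $p$ and we are done. Otherwise, there is a least $\nu$ such that, locally uniformly,
$$G(\sigma,e,\theta)=\sum_{|\alpha|=\nu}G_\alpha(\sigma,\theta)e^\alpha+O(\|e\|^{\nu+1})$$
with Nash functions $G_\alpha$ which are not all zero. By Step 3, some $G_\alpha(\sigma,\theta(\sigma))$ is nonzero on a nonempty open set of circuits near $p$. Perturbing such a circuit by $t\in H^m$ leaves $\lambda$ unchanged and gives $e=\Lambda t$. The continuity of $\theta$ now implies \eqref{eq:regular}.
\end{proof}

It remains to pass to infinite dimensions and to make sure that the leading terms are continuous.

\begin{proof}[Proof of Proposition \ref{prop:lead}]
Fix $g\in\calR_k$ and a nonzero finite dimensional subspace $H\subset X$. The circuits at which $g$ is regular along $H$ with a given multiplicity form a Borel set. Indeed, this set is described by the eventual vanishing, or the uniform convergence on a ball, of the functions $\delta^{-\nu}g(p+\delta\,\cdot)$, together with a Borel condition on the limit.

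We claim that the set of regular circuits is residual. Let $\Gamma$ be the group of transformations $\bar x\mapsto A\bar x+h$ of $X^{m-1}$, where $A\in GL_{m-1}(\R)$ and $h\in H^{m-1}$. The tuples $\bar x$ which are independent modulo $H$ form a dense open set. For each of them, apply Lemma \ref{lem:finite} in $Z=\Span\bar x\oplus H$. It shows that $(\gamma\bar x,\lambda)$ is regular for residually many $(\gamma,\lambda)$. By the Kuratowski--Ulam theorem, there is a $\gamma\in\Gamma$ for which this holds for residually many $(\bar x,\lambda)$. Since $\gamma$ is a homeomorphism, the claim follows.

Let $O$ be the prescribed open set. We treat the functions $f$ in turn, shrinking $O$ as we go. Suppose first that, for every $e\ne0$ and every $v$, the multiplicity of $f(\cdot,v)$ along $\R e$ is finite only on a meager subset of $O$. In this case put $\nu_f=\infty$. Otherwise, let $\nu_f$ be the least multiplicity attained on a nonmeager subset of $O$, for some $(e,v)=(e_f,v_f)$. Shrink $O$ so that this subset is residual in it. For every $e\ne0$ and $v$, the quantity
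\begin{equation}\label{eq:sup}
\sup_{0<\delta\le1}\delta^{-\nu_f}\bigl|f\bigl((p_1,\dots,p_{m-1},p_m+\delta e),v\bigr)\bigr|
\end{equation}
is finite for residually many $p\in O$. It is lower semicontinuous in $(p,e,v)$. By the theorems of Kuratowski--Ulam and Baire, we can shrink $O$ again so that \eqref{eq:sup} is bounded on the product of $O$ and a ball in $X\times X^\rho$.

Let $X_0$ be a dense subspace of countable dimension containing all the $e_f$ and the entries of the $v_f$. Fix an algebraic basis of $X_0$, and let $H_i$ be spanned by its first $i$ elements. Avoiding countably many meager sets, choose $p\in O$ with the following properties, for every $f$ and every tuple $v$ of basis vectors:
\begin{itemize}
\item $f(\cdot,v)$ is regular at $p$ along every $H_i$;
\item its multiplicity along $\R e$ is at least $\nu_f$ for every nonzero rational combination $e$ of basis vectors;
\item if $\nu_f<\infty$, then $f(\cdot,v_f)$ has multiplicity $\nu_f$ along $\R e_f$.
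\end{itemize}
A nonzero polynomial cannot vanish at all rational points, so the multiplicities along the $H_i$ are also at least $\nu_f$. By multilinearity, (i) holds if $\nu_f=\infty$. Otherwise the limit in (ii) exists with $\nu=\nu_f$. It defines a function $Q$ on $X_0\times X_0^\rho$ which is a homogeneous polynomial of degree $\nu+\rho$ on every finite dimensional subspace, and $Q(e_f,v_f)\ne0$. By the bound on \eqref{eq:sup}, $Q$ is bounded on a ball. Polarization shows that its multilinear form is bounded, so $Q$ extends to a continuous polynomial.
\end{proof}

\section{Matrix Problems and Examples}\label{sec:matrix}

\subsection{Multi-Task Learning}

In the matrix representer theorem of \citet{AMP}, every task may use the inputs of all the tasks. In a Hilbert space, this greatly enlarges the class of regularizers with an exact representer theorem. We show that it does not enlarge the class of spaces.

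Consider $n$ tasks with parameters $W=(w_1,\dots,w_n)\in(X^*)^n$ and a controlled regularizer $\Omega$ on $(X^*)^n$. Each task uses a subset of a linearly independent pool $x\in X^m$ of inputs. We ask for a nondecreasing function $h$ and, for every $m$, representers of order $k$ with the following property. For all subsets and every $W$, there is a $W'$ with all its columns in $F(x)$, with the same training predictions as $W$, and with $\Omega(W')\le h(\Omega(W))$.

\begin{corollary}\label{cor:multi}
Such representers exist if and only if $X$ has a separating family of degree $k+1$.
\end{corollary}

\begin{proof}
Suppose that they exist. Let every task use all the inputs, and take $W=(w,0,\dots,0)$ with $\|w\|\le1$. The first column of $W'$ satisfies \eqref{eq:same} and is uniformly bounded, so Theorem \ref{thm:main} applies. Conversely, use that theorem to replace each column by an element of $F(x)$, and define $h$ as in Lemma \ref{lem:omega}.
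\end{proof}

\subsection{Examples}

We use two classical facts. The space $\ell_q$, $1\le q<\infty$, has a separating polynomial only if $q$ is an even integer \citep{Kurzweil}. Also, every polynomial on $c_0$, and every polynomial of degree less than $q$ on $\ell_q$, is weakly sequentially continuous \citep{Pelczynski}. Here a separating polynomial is one which vanishes at the origin and has a positive infimum on the unit sphere. The sum of the squares of a separating family is such a polynomial.

Let $1\le p\le\infty$ and $1/p+1/q=1$. Consider regularization with the norm of $\ell_p$, of $L_p[0,1]$, or of the Schatten class $S_p$ of operators on $\ell_2$. The inputs lie in the corresponding space with exponent $q$. For $p=1$, we take the inputs in $c_0$, in $C[0,1]$ and in the compact operators, respectively. The second regularizer is then the total variation of a measure.

\begin{corollary}\label{cor:lp}
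In each of these cases, there is a representer theorem of order $k$ for some $m\ge2k+1$, with some factor, if and only if $q$ is an even integer and $q\le k+1$.
\end{corollary}

\begin{proof}
For even $q$, the polynomials $\sum_iu_i^q$, $\int u^q$ and $\trace\bigl((u^*u)^{q/2}\bigr)$ give separating families of degree $q$. Conversely, a separating family restricts to every subspace, and each input space contains $\ell_q$ or, when $p=1$, $c_0$. The unit vectors are weakly null in $c_0$ and in $\ell_q$ for $q>1$. The two facts above therefore exclude $c_0$ and force $q$ to be even and at most $k+1$.
\end{proof}

For instance, $\ell_{4/3}$ regularization needs representers which depend on three inputs, so the construction of \citet{SRS} has the least possible order. Regularization in $\ell_{3/2}$ has no representer theorem of any finite order, with any factor. The same is true of the Lasso and, by Lemma \ref{lem:omega}, of the elastic net. It is also true of the trace norm with general operator inputs, in contrast to the special measurements of multi-task learning.

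More generally, a space with a symmetric basis and a separating polynomial is isomorphic to $\ell_q$ for an even integer $q$; see \citep{GJ}. Thus no other input space with a symmetric basis has a representer theorem of finite order.

Finally, consider the mixed norms $(\sum_i\|w^i\|_s^p)^{1/p}$, $1\le p<\infty$, on matrices with $n$ columns and infinitely many rows $w^i$. \citet{AMP} observed that their matrix representer theorem fails for mixed norms other than the Frobenius norm. Corollary \ref{cor:multi} shows that an approximate theorem of order $k$ holds exactly when $p/(p-1)$ is an even integer not exceeding $k+1$. For the group Lasso, where $p=1$, there is none.

\section{Conclusion}

We have characterized the separable Banach spaces in which regularization admits an approximate representer theorem, or an approximate kernel trick, of a given finite order. Both exist precisely when the norm is described, up to equivalence, by finitely many tensor kernels. With one input per representer, only spaces isomorphic to Hilbert spaces remain.

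As in \citep{AMP}, the inputs range over the whole space. If they are confined to a special dictionary, other representer theorems are possible \citep{SZH}. Our arguments are also qualitative, and do not say how fast the factor must grow with the dimension of $\ell_p^d$ when the number of representers is fixed. We do not know whether continuity can be replaced by Borel measurability, or whether Theorem \ref{thm:kernel} holds for arbitrary $\Psi$.

\appendix
\section{Appendix}

The first auxiliary result concerns maps which take lines into hyperplanes. Its last step is the use of derivatives along lines found in \citep{Timorin}. The preceding steps reduce the continuous case to the smooth one.

\begin{lemma}\label{lem:lines}
Write the points of $\R^d$, $d\ge2$, as $(t,y)\in\R\times\R^{d-1}$. Let $J$ be an open interval and let $(a,b)$ range over a nonempty open subset of $\R^{d-1}\times\R^{d-1}$. Let $u$ be a continuous map into $\R^N$, defined on an open set containing the segments $\{(t,b+ta):t\in J\}$. Suppose that the values of $u$ on each segment fail to span $\R^N$. Then there are a point $(t_0,y_0)$ and a nonzero polynomial map $R:\R^{d-1}\to\R^N$ such that
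$$\lb R(a),u(t,y_0+(t-t_0)a)\rb=0$$
for all $(t,a)$ in a nonempty open set.
\end{lemma}

\begin{proof}
A {\em flag} is a line $(a,b)$ together with a point $(t,y)$ on it. Both $(t,a,b)$ and $(t,y,a)$ are coordinates on the set of flags. We identify subspaces of $\R^N$ with their orthogonal projections.

Say that a continuous function of $(t,y)$ has {\em class $\sigma$} if it belongs locally to $L^2(dt;H^\sigma(dy))$, where $H^\sigma$ is the Sobolev space. For functions of $(a,b)$, use $L^2(da;H^\sigma(db))$. Composition with a smooth function preserves the class $\sigma\ge0$. This follows from the estimate $\|G(f)\|_{H^\sigma}\le C\|f\|_{H^\sigma}$, valid for smooth $G$ with $G(0)=0$, in which $C$ depends on $f$ only through $\|f\|_\infty$ \citep[Lemma A.9]{Tao}. In particular, if a positive semidefinite matrix function has class $\sigma$ and constant rank, its range and kernel have class $\sigma$.

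Let $\phi(t)$ and $\psi(a)$ be smooth and compactly supported. For $\xi\in\R^{d-1}$, the operator
\begin{equation}\label{eq:avg}
g\mapsto\psi(a)\int\phi(t)e^{it\lb a,\xi\rb}g(t)\,dt
\end{equation}
from $L^2(dt)$ to $L^2(da)$ has norm $O((1+|\xi|)^{-1/2})$. To see this for large $\xi$, apply Plancherel's theorem in the component of $a$ parallel to $\xi$. The adjoint has the same norm. Taking Fourier transforms in $y$ and $b$, we conclude that smooth averaging along a line, or over the lines through a point, raises the class by $1/2$. This is the velocity averaging effect of \citet{GLPS}.

We claim that, for every integer $\sigma\ge0$, there is a field of proper subspaces $V(a,b)$ of class $\sigma$ such that $u(t,b+ta)\in V(a,b)$ on a nonempty open set of flags. In what follows, $\phi$ and $\psi$ are nonnegative and nonzero. For $\sigma=0$, take the range of $\int\phi(t)(uu^\top)(t,b+ta)\,dt$, with $\phi$ supported in $J$, on the open set where its rank is maximal.

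Given $V$, work in a box of flags with coordinates $(t,y,a)$, and choose $\psi$ supported in its last factor. Put
$$E(t,y)=\ker\int\psi(a)\bigl(I-V(a,y-ta)\bigr)\,da$$
on an open set where the rank is constant. Then $E$ has class $\sigma+1/2$, and $u\in E\subseteq V$ on the flags with $\psi(a)>0$. Within these flags, take a box with coordinates $(t,a,b)$, and choose $\phi$ supported in its first factor. Let $V'$ be the range of $\int\phi(t)E(t,b+ta)\,dt$, again where the rank is constant. Then $V'$ has class $\sigma+1$, and $u\in V'\subseteq V$ where $\phi(t)>0$. This proves the claim.

Take $\sigma>N+d$. By the Sobolev embedding theorem, $V(a,\cdot)$ is $C^N$ for almost every $a$; call such $a$ good. In a box of flags $(t,y,a)$, choose a point and finitely many good directions $a_i$ so that
$$E(t,y)=\bigcap_iV(a_i,y-ta_i)$$
has the least possible dimension. Near this point the dimension is constant, so $E$ is $C^N$. It contains $u$. By minimality, $E(t,y)\subseteq V(a,y-ta)$ for every good $a$ in the box, and hence for every $a$ by continuity.

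If $E=0$, there is nothing to prove. Otherwise choose a local $C^N$ frame of $E$. For $0\le j\le N$, let $E_j(t,y,a)$ be spanned by its derivatives of orders at most $j$ in the direction $(1,a)$. These spaces increase with $j$ and lie in $V(a,y-ta)\ne\R^N$. On a smaller open set of flags, they have constant dimensions and $E_j=E_{j+1}$ for some $j<N$. The derivative of a frame of $E_j$ along a line then lies in $E_j$, so $E_j$ is locally constant along each line. Near a fixed flag with point $(t_0,y_0)$, it follows that
$$u(t,y_0+(t-t_0)a)\in E_j(t_0,y_0,a).$$
The space on the right is spanned by vectors which are polynomial in $a$. Their rank over the field of rational functions of $a$ is less than $N$. Hence a nonzero polynomial vector $R(a)$ is orthogonal to all of them.
\end{proof}

The second result is a form, for Banach spaces, of the principle that polynomials in infinitely many variables form a polynomial ring \citep{ESS}. Call a homogeneous polynomial {\em decomposable} if it is a finite sum of products of two homogeneous polynomials of positive degrees. For each $d\ge1$, choose an algebraic basis $\calB_d$ of a complement of the decomposable polynomials among the homogeneous polynomials of degree $d$ on $X$. By induction on the degree, $\calB=\bigcup_d\calB_d$ generates all polynomials.

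\begin{lemma}\label{lem:indep}
Fix $M\in\N$. For $P\in\calB_d$, define polynomials $P_\alpha$ on $X^M$ by
$$P\Bigl(\sum_{i\in\N_M}a_it_i\Bigr)=\sum_{|\alpha|=d}a^\alpha P_\alpha(t).$$
The functions $P_\alpha$, for all $P\in\calB$ and all $\alpha$, are algebraically independent.
\end{lemma}

\begin{proof}
Take a nonzero relation $R$ of least degree. By minimality, there is a $t^0\in X^M$ at which the partial derivatives $c_{P,\alpha}$ of $R$ are not all zero. Let $d$ be the largest degree of a $P$ for which some $c_{P,\alpha}\ne0$. Substitute $t=t^0+s$ in the relation and take the part of degree $d$ in $s$. The nonlinear terms in the Taylor expansion of $R$ contribute decomposable polynomials. Hence
$$\sum_{P\in\calB_d}\sum_\alpha c_{P,\alpha}P_\alpha(s)$$
is decomposable on $X^M$. Putting $s_i=a_ie$, we find that
$$\sum_{P\in\calB_d}\Bigl(\sum_\alpha c_{P,\alpha}\frac{d!}{\alpha!}a^\alpha\Bigr)P(e)$$
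is decomposable on $X$. For a suitable $a\in\R^M$, its coefficients are not all zero. This contradicts the choice of $\calB_d$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Argyriou and Dinuzzo(2014)]{AD}
A.~Argyriou and F.~Dinuzzo. A unifying view of representer theorems. In {\em International Conference on Machine Learning}, 2014.

\bibitem[Argyriou et~al.(2009)]{AMP}
A.~Argyriou, C.~A. Micchelli and M.~Pontil. When is there a representer theorem? Vector versus matrix regularizers. {\em J. Mach. Learn. Res.}, 10:2507--2529, 2009.

\bibitem[Bochnak et~al.(1998)]{BCR}
J.~Bochnak, M.~Coste and M.-F. Roy. {\em Real Algebraic Geometry}. Springer, 1998.

\bibitem[Boyer et~al.(2019)]{Boyer}
C.~Boyer, A.~Chambolle, Y.~De~Castro, V.~Duval, F.~de~Gournay and P.~Weiss. On representer theorems and convex regularization. {\em SIAM J. Optim.}, 29, 2019.

\bibitem[Deville(1989)]{Deville}
R.~Deville. Geometrical implications of the existence of very smooth bump functions in Banach spaces. {\em Israel J. Math.}, 67, 1989.

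\bibitem[Dinuzzo and Sch\"olkopf(2012)]{DS}
F.~Dinuzzo and B.~Sch\"olkopf. The representer theorem for Hilbert spaces: a necessary and sufficient condition. In {\em Advances in Neural Information Processing Systems}, 2012.

\bibitem[Erman et~al.(2019)]{ESS}
D.~Erman, S.~V. Sam and A.~Snowden. Big polynomial rings and Stillman's conjecture. {\em Invent. Math.}, 218, 2019.

\bibitem[Fabian et~al.(1989)]{FPWZ}
M.~Fabian, D.~Preiss, J.~H.~M. Whitfield and V.~Zizler. Separating polynomials on Banach spaces. {\em Quart. J. Math. Oxford}, 40, 1989.

\bibitem[Golse et~al.(1988)]{GLPS}
F.~Golse, P.-L. Lions, B.~Perthame and R.~Sentis. Regularity of the moments of the solution of a transport equation. {\em J. Funct. Anal.}, 76, 1988.

\bibitem[Gonzalo and Jaramillo(1997)]{GJ}
R.~Gonzalo and J.~A. Jaramillo. Separating polynomials on Banach spaces. {\em Extracta Math.}, 12, 1997.

\bibitem[Johnson and Pisier(1991)]{JP}
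W.~B. Johnson and G.~Pisier. The proportional UAP characterizes weak Hilbert spaces. {\em J. London Math. Soc.}, 44, 1991.

\bibitem[Kechris(1995)]{Kechris}
A.~S. Kechris. {\em Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Kimeldorf and Wahba(1971)]{KW}
G.~Kimeldorf and G.~Wahba. Some results on Tchebycheffian spline functions. {\em J. Math. Anal. Appl.}, 33, 1971.

\bibitem[Kurzweil(1954)]{Kurzweil}
J.~Kurzweil. On approximation in real Banach spaces. {\em Studia Math.}, 14, 1954.

\bibitem[Micchelli and Pontil(2004)]{MP}
C.~A. Micchelli and M.~Pontil. A function representation for learning in Banach spaces. In {\em Conference on Learning Theory}, 2004.

\bibitem[Pe{\l}czy\'nski(1957)]{Pelczynski}
A.~Pe{\l}czy\'nski. A property of multilinear operations. {\em Studia Math.}, 16, 1957.

\bibitem[Salzo et~al.(2018)]{SRS}
S.~Salzo, L.~Rosasco and J.~A.~K. Suykens. Solving $\ell^p$-norm regularization with tensor kernels. In {\em Artificial Intelligence and Statistics}, 2018. arXiv:1707.05609.

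\bibitem[Salzo and Suykens(2020)]{SS}
S.~Salzo and J.~A.~K. Suykens. Generalized support vector regression: duality and tensor-kernel representation. {\em Anal. Appl.}, 18, 2020.

\bibitem[Schlegel(2018)]{Schlegel1}
K.~Schlegel. When is there a representer theorem? Reflexive Banach spaces. arXiv:1809.10284, 2018.

\bibitem[Schlegel(2019)]{Schlegel2}
K.~Schlegel. Approximate representer theorems in non-reflexive Banach spaces. arXiv:1911.00433, 2019.

\bibitem[Sch\"olkopf et~al.(2001)]{SHS}
B.~Sch\"olkopf, R.~Herbrich and A.~J. Smola. A generalized representer theorem. In {\em Conference on Computational Learning Theory}, 2001.

\bibitem[Song et~al.(2013)]{SZH}
G.~Song, H.~Zhang and F.~J. Hickernell. Reproducing kernel Banach spaces with the $\ell^1$ norm. {\em Appl. Comput. Harmon. Anal.}, 34, 2013.

\bibitem[Tao(2006)]{Tao}
T.~Tao. {\em Nonlinear Dispersive Equations: Local and Global Analysis}. American Mathematical Society, 2006.

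\bibitem[Timorin(2012)]{Timorin}
V.~Timorin. Planarizations and maps taking lines to linear webs of conics. {\em Math. Res. Lett.}, 19, 2012. arXiv:1108.1612.

\bibitem[Unser(2021)]{Unser}
M.~Unser. A unifying representer theorem for inverse problems and machine learning. {\em Found. Comput. Math.}, 21, 2021.

\bibitem[Wang and Xu(2021)]{WX}
R.~Wang and Y.~Xu. Representer theorems in Banach spaces: minimum norm interpolation, regularized learning and semi-discrete inverse problems. {\em J. Mach. Learn. Res.}, 22, 2021.

\bibitem[Yu et~al.(2013)]{Yu}
Y.~Yu, H.~Cheng, D.~Schuurmans and C.~Szepesv\'ari. Characterizing the representer theorem. In {\em International Conference on Machine Learning}, 2013.

\bibitem[Zhang et~al.(2009)]{ZXZ}
H.~Zhang, Y.~Xu and J.~Zhang. Reproducing kernel Banach spaces for machine learning. {\em J. Mach. Learn. Res.}, 10:2741--2775, 2009.

\end{thebibliography}

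\end{document}
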